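# A Short Existence Proof for Maximum Entropy Risk-Neutral Densities with Consistent, Possibly non-Strictly-Convex Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Bose and Murray characterized the finite sets of call prices, at a single maturity, that can be reproduced by a probability density. They showed that for such data the maximum entropy density exists, is unique, and is the exponential of a piecewise linear function on an explicit reduced domain. This article gives a short, self-contained proof of their theorem, including strong duality and uniqueness of the multiplier in the range of the constraint map. We normalize a portfolio of butterfly spreads so that its largest nodal payoff is zero. Its price then becomes minus a norm, and one pointwise inequality bounds the multipliers. The same argument covers bounded and unbounded price domains, with or without strict convexity of the data.

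**Keywords** Risk-neutral density, maximum entropy, butterfly spread, dual attainment.

**Mathematics Subject Classification (2000)** Primary 91G80 Secondary 49N15, 94A17

## 1 Introduction

The problem behind this paper is to recover the **risk-neutral density** of an asset from finitely many quoted option prices.

Breeden and Litzenberger ([1], 1978) showed that call prices at all strikes determine this density. Finitely many prices do not, and Buchen and Kelly ([2], 1996) proposed selecting a density by the Maximum Entropy Principle (MEP). Borwein *et al.* ([3], 2003) justified the method for strictly convex data, using partially finite convex programming. Neri and Schneider ([4], 2013) located the resulting density within a family indexed by digital prices. De March and Henry-Labordère ([5], 2019) treated a variant with a prior and bid-ask spreads, under a non-degeneracy hypothesis.

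Bose and Murray ([6], 2014) removed strict convexity. They gave a necessary and sufficient condition for a density to fit the data, and identified the *reduced domain* outside which all such densities vanish. Under that condition they solved the MEP problem by duality. Their proof studies the dual functional along rays, first on bounded and then on unbounded domains, and draws on conjugation theorems of Rockafellar ([7], 1968) and Maréchal ([8], 2001). One can also approach the problem through general results on exponential families and entropy minimization, after checking their hypotheses on the reduced domain; see Barndorff-Nielsen ([9], 1978), Csiszár ([10], 1975), and Csiszár and Matúš ([11], 2012).

Our purpose is to prove the theorem of [6] from a single elementary estimate. Up to cash, every portfolio that needs to be considered is a short position in butterfly spreads (and possibly the last call) in which one spread is left out. Near the omitted strike, the seller pays back at most half of the premium received. So the net gain is at least half the size of the portfolio on an interval of fixed length, and this bounds the multipliers. The rest of the proof needs only Fatou's lemma, differentiation under the integral, and the inequality $st\le s\ln s+e^{t-1}$.

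Several ideas are borrowed. The theorem, the hat basis, the reduced domain and the necessity argument come from [6]. Producing a pricing measure by minimizing the exponential moment of a net gain is the method of Rogers ([12], 1994). Singh and Vishnoi ([13], 2014) and Leake and Vishnoi ([14], 2020) bound entropy multipliers using the mass near an extreme point, for data in the interior of the moment set. Existence proofs for log-concave density estimators also examine the largest nodal value of a piecewise linear function; see Cule *et al.* ([15], 2010). The final verification of optimality is classical (compare [10]). Our contribution is the form these ideas take in Lemma 4.1, which handles boundary data and an unbounded tail at once. No result from the works cited is used in the proofs.

Section 2 states the problem. Section 3 introduces the reduced domain and the necessary condition. Section 4 proves the theorem and compares the argument with earlier ones, and Section 5 concludes.

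## 2 Market Data and the Entropy Problem

### 2.1 Notation and Definitions

Fix $m\ge1$, strikes $0\le k_1<\dots<k_m<K\le\infty$ and undiscounted call prices $d_1,\dots,d_m$. Put $I=[0,K[$, $k_0=0$ and $k_{m+1}=K$. Let $c_0=1$, $d_0=1$, and $c_i(x)=(x-k_i)^+$ for $1\le i\le m$. A measurable $p\ge0$ on $I$ is a **consistent density** if

$$\int_I c_i\,p\,dx=d_i,\qquad i=0,\dots,m.$$

The data are **consistent** if such a $p$ exists. With $0\ln0=0$, the MEP problem is

$$(P)\qquad\text{Minimize }\ \Phi(p):=\int_I p\ln p\,dx\ \text{ over all consistent densities }p.$$

In [6], functions taking negative values are admitted with objective $+\infty$, which gives the same problem.

For $s\ge0$ and $t\in\mathbb R$, minimization in $s$ shows that

$$s\ln s-st+e^{t-1}\ge0,\qquad\text{with equality if and only if }s=e^{t-1}.\tag{1}$$

If $p$ is consistent then $xp(x)$ is integrable, because $x\le k_m+c_m(x)$. Taking $t=-x$ in (1) therefore gives an integrable lower bound for $p\ln p$, so $\Phi(p)\in\,]-\infty,\infty]$ is well defined.

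### 2.2 Impossible Prices

For consistent data, a measurable set is **impossible** if every consistent density vanishes almost everywhere on it. It is **the** set of impossible prices if it also contains every other impossible set, up to a null set.

**Example 2.1** Let $K=\infty$, with strikes $1,2,3$ and prices $\frac32,1,\frac12$. The payoff $c_1-2c_2+c_3$ is non-negative, is positive on $]1,3[$, and costs nothing. Any consistent density must therefore vanish almost everywhere on $]1,3[$.

## 3 Butterfly Prices and the Reduced Domain

**Notation.** The span $V$ of $c_0,\dots,c_m$ consists of the continuous functions on $I$ that are constant on $[0,k_1]$ and affine on each $[k_i,k_{i+1}[$. Such a function has $m+1$ free parameters. The first $m$ are its values at $k_1,\dots,k_m$. The last is its limit at $K$ if $K<\infty$, and its final slope if $K=\infty$.

Let $h_1,\dots,h_{m+1}$ be the basis of **hat functions** in which these parameters are the coordinates, and write $f_\lambda=\sum_i\lambda_ih_i$ for $\lambda\in\mathbb R^{m+1}$. When $K=\infty$, we have $h_m=1$ on $[k_m,\infty[$ and $h_{m+1}=c_m$. The number of finite nodes among $k_1,\dots,k_{m+1}$ is

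$$n:=m+1\ \text{ if }K<\infty,\qquad n:=m\ \text{ if }K=\infty.$$

The **cells** are the intervals $T_i=\,]k_i,k_{i+1}[$ for $0\le i\le m$, with $T_0$ omitted if $k_1=0$. On $T_i$ the only non-zero hats are $h_i$ and $h_{i+1}$ (only $h_1$ on $T_0$). They are strictly positive and linearly independent there.

Extend $c_i\mapsto d_i$ to a linear price functional on $V$, and let $\eta_i$ be the price of $h_i$. Then $p\ge0$ is consistent exactly when

$$\int_I h_i\,p\,dx=\eta_i,\qquad i=1,\dots,m+1.\tag{2}$$

Reading off the coordinates of the constant function $1$, and then taking prices, gives

$$\sum_{i=1}^n h_i=1,\qquad\sum_{i=1}^n\eta_i=1.\tag{3}$$

For $1<i<m$, the number $\eta_i$ is the increase in slope at $k_i$ of the linearly interpolated price curve. Thus $\eta_i=0$ records a failure of strict convexity. □

**Definition 3.1** Suppose that every $\eta_i\ge0$. Call $i$ *active* if $\eta_i>0$, and *inactive* otherwise. The *reduced domain* is

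$$I_0:=\{x\in I:\ h_i(x)=0\text{ for every inactive }i\}.$$

A cell lies in $I_0$ if all the hats that are non-zero on it are active. Otherwise it is disjoint from $I_0$. The condition on the data is:

> **(C)** Every $\eta_i\ge0$, and each active hat is positive on some cell contained in $I_0$.

In terms of indices, the second clause says that every active $i$ has an active neighbour $i\pm1$, except that $i=1$ is exempt when $k_1>0$. These are exactly the conditions called (C) and (C′) in [6].

**Theorem 3.1 (Necessity)** *If $p$ is a consistent density, then* (C) *holds and $p=0$ almost everywhere outside $I_0$.*

*Proof* By (2), $\eta_i\ge0$, and $\eta_i=0$ forces $p=0$ almost everywhere on $\{h_i>0\}$. Hence $p$ vanishes almost everywhere outside $I_0$. If $\eta_i>0$, then $h_ip$ has positive integral over some cell. That cell meets $I_0$, so it lies in $I_0$, and $h_i$ is positive on it. □

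To state the uniqueness of multipliers as in [6], put

$$\mathbb B_0p:=\Big(\int_{I_0}h_i\,p\,dx\Big)_{i=1}^{m+1}\qquad\text{whenever }\int_I(1+x)|p|\,dx<\infty.$$

Its transpose is $\mathbb B_0^T\lambda=\mathbf 1_{I_0}f_\lambda$.

**Lemma 3.1** *Assume* (C).

(a) *There is $\delta>0$ such that, for each active $j\le n$, the set*

$$J_j:=\{x\in I_0:\ h_i(x)\le\eta_i/2\text{ for all }i\ne j\}$$

*has measure at least $\delta$.*

(b) *If $f_\lambda=0$ almost everywhere on $I_0$, then $\lambda_i=0$ for every active $i$. Consequently*

$$\operatorname{Range}(\mathbb B_0)=\Lambda:=\{\lambda:\ \lambda_i=0\text{ for every inactive }i\}.$$

*Proof* (a) By (C), $k_j$ is an endpoint of a cell in $I_0$. The inactive hats vanish on that cell, and each active $h_i$ with $i\neq j$ tends to $0<\eta_i/2$ at $k_j$. So each of the finitely many sets $J_j$ contains an open interval.

(b) Given an active $i$, use linear independence on a cell in $I_0$ where $h_i>0$. This proves the first claim. The range lies in $\Lambda$ because the inactive hats vanish on $I_0$. If $\lambda\in\Lambda$ is orthogonal to the range, then $f_\lambda=0$ almost everywhere on $I_0$, so $\lambda=0$. □

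## 4 Duality on Bounded and Unbounded Domains

**Standing assumption:** condition (C) holds, and $K\le\infty$.

### 4.1 A Bound on the Multipliers

The portfolio $\lambda$ pays $f_\lambda(x)$ and costs $\langle\lambda,\eta\rangle$. We minimize the exponential moment of its net gain,

$$W(\lambda):=\int_{I_0}\exp\Big(\sum_{i=1}^{m+1}\lambda_i\big(h_i(x)-\eta_i\big)\Big)dx.$$

By (3) some $j\le n$ is active, so $I_0$ has positive measure and $W>0$.

Let $D=\{\lambda:W(\lambda)<\infty\}$. By (C), $I_0$ is unbounded exactly when $K=\infty$ and $m+1$ is active. In that case the exponent has slope $\lambda_{m+1}$ on $T_m\subset I_0$. Hence

$$D=\mathbb R^{m+1}\ \text{ if }I_0\text{ is bounded},\qquad D=\{\lambda_{m+1}<0\}\ \text{ otherwise}.\tag{4}$$

In both cases $D$ is open and non-empty. Near any point of $D$, the integrand and its $\lambda$-derivatives are dominated on $I_0$ by $M(1+x)e^{-\varepsilon x}$ for some $M,\varepsilon>0$. So $W$ can be differentiated under the integral on $D$.

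The whole proof rests on the following estimate.

**Lemma 4.1** *For each $\lambda\in D$ there is $\mu\in\Lambda$ with $W(\mu)=W(\lambda)$ and*

$$W(\mu)\ \ge\ \delta\exp\Big(\frac12\sum_i\eta_i|\mu_i|\Big).\tag{5}$$

*Proof* Among the active indices $j\le n$, choose one with $\lambda_j$ largest. Subtract $\lambda_j$ from each of $\lambda_1,\dots,\lambda_n$, set the inactive coordinates to zero, and call the result $\mu$. Neither step changes the exponent on $I_0$: the first by (3), and the second because $h_i=0=\eta_i$ there for inactive $i$. Thus $W(\mu)=W(\lambda)$.

We have $\mu_j=0$ and $\mu_i\le0$ for all $i$. (If $n=m$ and $m+1$ is active, the last coordinate is negative by (4).) For $x\in J_j$, it follows that

$$\sum_i\mu_i\big(h_i(x)-\eta_i\big)=\sum_{i\ne j}|\mu_i|\big(\eta_i-h_i(x)\big)\ \ge\ \frac12\sum_i\eta_i|\mu_i|.$$

Exponentiate and integrate over $J_j$. □

**Lemma 4.2** *There is $\bar\lambda\in\Lambda\cap D$ such that $\bar p:=\mathbf 1_{I_0}\exp(f_{\bar\lambda}-1)$ is a consistent density.*

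*Proof* Since $\sum_i\eta_i|\mu_i|$ is a norm on $\Lambda$, Lemma 4.1 provides a bounded minimizing sequence for $W$. Let $\mu$ be the limit of a subsequence. Fatou's lemma gives $W(\mu)\le\inf W<\infty$, so $\mu$ minimizes $W$ and lies in the open set $D$. Hence $\nabla W(\mu)=0$, which reads

$$\int_{I_0}h_i\,e^{f_\mu}\,dx=\eta_iZ\quad\text{for all }i,\qquad Z:=\int_{I_0}e^{f_\mu}\,dx\in\,]0,\infty[.$$

By (2), $\mathbf 1_{I_0}e^{f_\mu}/Z$ is consistent. Obtain $\bar\lambda\in\Lambda\cap D$ by adding $1-\ln Z$ to $\mu_i$ for each active $i\le n$. By (3), $f_{\bar\lambda}-1=f_\mu-\ln Z$ on $I_0$, so this density is $\bar p$. □

### 4.2 The Main Theorem

The dual functional of [6] is

$$Q(\lambda):=\langle\lambda,\eta\rangle-\int_{I_0}\exp(f_\lambda-1)\,dx=\langle\lambda,\eta\rangle-e^{\langle\lambda,\eta\rangle-1}\,W(\lambda).\tag{6}$$

It is finite and differentiable on $D$, and equals $-\infty$ elsewhere.

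**Theorem 4.1 (Bose and Murray)** *Let $K\le\infty$. The data are consistent if and only if* (C) *holds. In that case there is $\bar\lambda\in\operatorname{Range}(\mathbb B_0)$ with the following properties.*

(a) *The function $\bar p=\mathbf 1_{I_0}\exp(f_{\bar\lambda}-1)$ is a consistent density, and $I\setminus I_0$ is the set of impossible prices.*

(b) *Up to null sets, $\bar p$ is the unique solution of $(P)$, and*

$$\min_{p\text{ consistent}}\Phi(p)=\Phi(\bar p)=Q(\bar\lambda)=\max_{\lambda\in\mathbb R^{m+1}}Q(\lambda)\in\mathbb R.$$

(c) *The vector $\bar\lambda$ is the only maximizer of $Q$ in $\operatorname{Range}(\mathbb B_0)$, and $\nabla Q(\bar\lambda)=0$. If $I_0$ is unbounded, then $\bar\lambda_{m+1}<0$.*

*Proof* Theorem 3.1 and Lemma 4.2 give the equivalence. Take $\bar\lambda$ from Lemma 4.2. It lies in $\operatorname{Range}(\mathbb B_0)$ by Lemma 3.1(b).

(a) The set $I\setminus I_0$ is impossible by Theorem 3.1. Since $\bar p>0$ on $I_0$, every impossible set meets $I_0$ in a null set.

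(b) Let $p$ be consistent and $\lambda\in D$. Theorem 3.1 and (2) give $\langle\lambda,\eta\rangle=\int_{I_0}pf_\lambda\,dx$. Hence, by (1),

$$\Phi(p)-Q(\lambda)=\int_{I_0}\big(p\ln p-pf_\lambda+e^{f_\lambda-1}\big)\,dx\ \ge\ 0,\tag{7}$$

with equality exactly when $p=e^{f_\lambda-1}$ almost everywhere on $I_0$. In particular $\Phi(\bar p)=Q(\bar\lambda)$, which is finite. Taking $\lambda=\bar\lambda$ in (7) shows that $\bar p$ is the unique minimizer of $\Phi$. Taking $p=\bar p$ shows that $\bar\lambda$ maximizes $Q$.

(c) Any maximizer $\lambda$ gives equality in (7) with $p=\bar p$, so $f_\lambda=f_{\bar\lambda}$ almost everywhere on $I_0$. If also $\lambda\in\operatorname{Range}(\mathbb B_0)$, then $\lambda=\bar\lambda$ by Lemma 3.1(b). Finally, $\bar\lambda$ lies in the open set $D$. So $\nabla Q(\bar\lambda)=0$, and (4) gives the sign of $\bar\lambda_{m+1}$. □

This contains Theorem 4.1 of [6], which concerns unbounded $I_0$. It also contains the bounded counterpart and the consistency criterion of Theorems 3.1 and 3.2 there.

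**Example 4.1 (Example 2.1 revisited)** Here $\eta=(\frac12,0,\frac12,\frac12)$ and $I_0=[0,1]\cup[3,\infty[$. The sets in Lemma 3.1 are $J_1=[0,1]$ and $J_3=[3,\frac{13}4]$. For $\lambda_4<0$,

$$W(\lambda)=e^{(\lambda_1-\lambda_3-\lambda_4)/2}+|\lambda_4|^{-1}e^{(\lambda_3-\lambda_1-\lambda_4)/2}.$$

This is minimized at $\mu=(0,0,0,-1)$, where $Z=2$. Therefore $\bar p=\frac12$ on $[0,1]$ and $\bar p(x)=\frac12e^{-(x-3)}$ on $[3,\infty[$. The common value of the primal and dual problems is $-\frac12-\ln2$.

### 4.3 Comparison with Earlier Proofs

The difficult step in Theorem 4.1 is attainment of the dual supremum. In [6], each direction is split into components parallel and orthogonal to $\eta$, and $Q$ is shown to tend to $-\infty$ along rays by a case analysis. The unbounded domain needs a second case analysis, followed by a covering of the unit sphere and an appeal to concavity. Lemma 4.1 replaces all of this. The conjugation theorems and Köthe spaces are not needed either, since (7) compares $\Phi$ and $Q$ directly.

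The alternative, taken in [3] and in Section 4.2 of [6], is to place $\eta$ in the relative interior of a moment set and apply a general duality theorem. An argument from exponential families has the same two stages. The work is then divided between the interiority check and the proof of the general theorem. The present proof has neither stage. It constructs no feasible density in advance, uses no separation theorem, and never uses the convexity of $W$ or the concavity of $Q$.

## 5 Conclusions

For consistent call prices at one maturity, existence of the MEP density follows from inequality (5). A failure of strict convexity only removes coordinates from the problem. An unbounded domain only adds a slope coordinate, and integrability forces that coordinate to have the sign the inequality requires.

The estimate is also quantitative. For any trial vector $\lambda\in D$, some minimizer $\mu\in\Lambda$ of $W$ satisfies $\sum_i\eta_i|\mu_i|\le2\ln(W(\lambda)/\delta)$. This gives an explicit bounded region in which to search numerically.
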